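# Local Convergence and Limiting Error of the Modified EM Algorithm for Nonparametric Mixtures of Regressions With Pairwise Crossings

Claude

*Autonomous unpublished manuscript*

A nonparametric mixture of normal regressions is identifiable when its component curves meet transversally, but its Fisher information is singular wherever they meet. We analyze the modified EM algorithm of Huang, Li, and Wang at such points, with all proportion, mean, and variance functions unknown. We assume infinitely differentiable functions, transversal crossings of two components at a time at interior points, and a polynomially decreasing bandwidth $h$ of order at least $n^{-1/5}$. With probability tending to one, the algorithm has a uniformly consistent fixed point, and converges to it geometrically from any starting value within $h^2$ of the truth. Each crossing has an explicit order $k\in\{3,5,6\}$. Near it, the error of the estimated proportions, divided by $h^{2/(k+1)}$, converges to a multiple of the solution of an anharmonic oscillator equation. In contrast, when $nh^7\to0$, no estimator confined to one kernel window can consistently estimate the proportions at a crossing.

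KEY WORDS: EM algorithm; Kernel regression; Mixture models; Singular Fisher information; Transversality.

## 1. INTRODUCTION

Mixtures of regressions describe populations in which the response follows one of several curves. Huang, Li, and Wang (2013), hereafter HLW, allowed the proportions, means, and variances all to be smooth functions of a covariate. They proved identifiability for transversal curves and asymptotic normality of a local-likelihood estimator. To keep labels aligned, they fitted the model by a modified EM algorithm in which all covariate values share one E-step; see also Huang and Yao (2012). This algorithm has been adopted for many related models (Xiang and Yao 2016; Skhosana and Yao 2026; Zhao, Greenwood, and Zhang 2026).

These results leave a gap between what is identifiable and what is computed. Transversality matters only where two curves meet. There the Fisher information is singular, so the normal limit does not apply. Moreover, the shared E-step couples the local problems, and its fixed points need not maximize any local likelihood. The ascent property in HLW concerns a single iteration. To our knowledge, it has been unknown whether the algorithm, iterated indefinitely, preserves the curves and their labels through a crossing, even when started at the truth.

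The closest result on intersecting curves is that of Aragam and Yang (2023), who proved $L^1$ consistency of a minimum distance estimator when the proportions are distinct constants. Werner, Holzmann, and Vandekerkhove (2020) obtained sup-norm rates for local M-estimators in a mixture that is identified at each covariate value. The modified algorithm resembles the smoothed EM algorithm of Silverman et al. (1990), which was linked to penalized likelihood by Nychka (1990) and to local likelihood by Fan, Stafford, and Brown (2011). Comparing sample and population EM maps follows Balakrishnan, Wainwright, and Yu (2017), and slow convergence under singular information was studied in parametric models by Dwivedi et al. (2020). Our cumulant calculations draw on ideas used for nearly coincident components by Hardt and Price (2015) and Ho and Nguyen (2019).

In this article, we treat every interior transversal crossing of two components, for infinitely differentiable functions and polynomial bandwidths of order at least $n^{-1/5}$. We prove that the algorithm has an attracting, uniformly consistent fixed point, and we find its leading error at each crossing. For $h\asymp n^{-1/5}$, the error of the proportions has exact order $n^{-1/10}$, $n^{-1/15}$, or $n^{-2/35}$, according to the geometry of the crossing, unless an explicit coefficient vanishes. Repeated smoothing carries information into the crossing from a distance $h^{1/(k+1)}$, far beyond one kernel window. The convergence result is local: starting values must lie in a shrinking neighborhood.

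The main difficulty is that the information vanishes at several different orders. The fixed point lies along a curved ridge of the likelihood, too far from the truth for ordinary linearization. We straighten this ridge by successive minimization, in the manner of the splitting lemma, and control each resulting coordinate by a maximum principle.

Section 2 describes the algorithm and classifies crossings. Section 3 states the results, and Section 4 discusses their scope. Conditions and proofs are collected in the Appendix.

## 2. MODEL DEFINITION AND CROSSINGS

### 2.1 Model and Algorithm

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be a random sample with $X\in[0,1]$ and
$$Y|_{X=x}\sim\sum_{c=1}^C\pi_c(x)N\{m_c(x),\sigma_c^2(x)\},\tag{2.1}$$
where $C$ is known. Write $\theta(x)$ for the $3C-1$ free parameters. The complete data $(\mathcal C,Y)$, with $\mathcal C$ the label, form an exponential family. Its sufficient statistic $\mathbf t$ consists of $1\{\mathcal C=c\}(1,Y,Y^2)$, $c=1,\ldots,C$, with one redundant indicator removed. Its mean parameter $\mu$, which consists of the corresponding entries of $\pi_c(1,m_c,m_c^2+\sigma_c^2)$, is a smooth reparameterization of $\theta$.

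Put $\bar{\mathbf t}(y,\mu)=E_\mu(\mathbf t\mid Y=y)$ and $K_h=h^{-1}K(\cdot/h)$. When the grid contains the observed covariates, Equations (3.3) and (3.7)–(3.9) of HLW are exactly
$$\mu^{(l+1)}(x)=\sum_{i=1}^nL_i(x)\,\bar{\mathbf t}\{Y_i,\mu^{(l)}(X_i)\},\qquad L_i(x)=\frac{K_h(X_i-x)}{\sum_jK_h(X_j-x)}.\tag{2.2}$$
We study this iteration and write $\theta^{(l)}$ for its iterates in the original parameters.

Let $\mathcal I(x)$ and $\mathcal I_{\rm com}(x)$ be the observed-data and complete-data information matrices at $\theta(x)$. The eigenvalues of $\mathcal I_{\rm com}^{-1}\mathcal I$ lie in $[0,1]$; denote the smallest by $\lambda_{\min}(x)$. With $f$ the density of $X$, define
$$\kappa_2=\int t^2K(t)\,dt,\qquad \beta[g]=\kappa_2\left(g''/2+g'f'/f\right).$$

### 2.2 The Order of a Crossing

A *crossing* is a point where two of the curves $(m_c,\sigma_c^2)$ coincide. It is *transversal* if their derivatives differ there. Let $S$ be the set of crossings. A point where only the means agree is not in $S$.

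**Definition.** Let components 1 and 2 cross transversally at $x_0$. If $(\sigma_1^2-\sigma_2^2)'(x_0)\ne0$, the crossing is of *Type I* and has order $k=3$. Otherwise it is of *Type II*. In that case $(m_1-m_2)'(x_0)\neq0$, so
$$\omega=\lim_{x\to x_0}\frac{\sigma_1^2(x)-\sigma_2^2(x)}{\{m_1(x)-m_2(x)\}^2}$$
exists. The order is $k=6$ if $45\omega^2=3+2\sqrt6$, and $k=5$ otherwise.

For example, two mean curves with a common variance function and different slopes at their intersection give $k=5$. We show in the Appendix that in every case
$$\lambda_{\min}(x)/(x-x_0)^{2k}\to\lambda_0\in(0,\infty)\quad\text{as }x\to x_0.\tag{2.3}$$

## 3. ASYMPTOTIC PROPERTIES

### 3.1 Convergence and Uniform Consistency

**Theorem 1.** Assume conditions (A)–(E) in the Appendix, and let $k$ be the largest order of a crossing. There are constants $\eta,M>0$ such that, with probability tending to one, (2.2) has a fixed point $\hat\theta(\cdot)$ with the following properties.

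(a) If $\max_i|\theta^{(0)}(X_i)-\theta(X_i)|\le h^2$ or $\max_i|\theta^{(0)}(X_i)-\hat\theta(X_i)|\le h^3$, then for all $l\geq 1$,
$$\sup_x|\theta^{(l)}(x)-\hat\theta(x)|\le\{1-\eta h^{2k/(k+1)}\}^l.$$

(b) For every $c$,
$$\sup_x|\hat\pi_c-\pi_c|\le Mh^{2/(k+1)},\qquad \sup_x\{|\hat m_c-m_c|+|\hat\sigma_c^2-\sigma_c^2|\}\le Mh^{3/(k+1)}\log n.$$

The same labeling is used on all of $[0,1]$, so each estimated curve follows the correct branch through every crossing.

### 3.2 The Error at a Crossing

**Theorem 2.** Assume (A)–(E), and let components 1 and 2 cross at $x_0$ with order $k$. Let $G$ be the unique solution of
$$-\tfrac12\kappa_2G''(t)+\lambda_0t^{2k}G(t)=1,\qquad G(\pm\infty)=0,\tag{3.1}$$
and let $b=\{\pi_2\beta[\pi_1]-\pi_1\beta[\pi_2]\}/(\pi_1+\pi_2)$, evaluated at $x_0$. Then $G>0$ and, uniformly on a fixed neighborhood of $x_0$,
$$\hat\pi_1(x)-\pi_1(x)=h^{2/(k+1)}\left\{b\,G\!\left(\frac{x-x_0}{h^{1/(k+1)}}\right)+o_P(1)\right\}.$$
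The same expansion holds for $\hat\pi_2-\pi_2$ with $-b$ in place of $b$.

Thus the first bound in Theorem 1(b) is sharp when $b\ne0$ at a crossing of largest order. The next result shows that the coupling between windows is essential.

**Proposition 1.** Assume (A)–(C) and $nh^7\to0$, and let $x_0\in S$. There is a $\theta^*$ satisfying (B) and (C) such that no estimator based on $(X_i,Y_i1\{|X_i-x_0|\le h\})$, $i=1,\ldots,n$, is consistent for the unordered proportions at $x_0$ under both $\theta$ and $\theta^*$.

This applies to any local-likelihood estimator computed from that window. The fixed point $\hat\theta$, on the other hand, can be selected from the data.

**Proposition 2.** Assume (A)–(E). Fix a compact convex subset of the parameter space and a constant $R$. Let $\mathcal F$ consist of the functions with values in that subset whose derivatives of orders $0,\ldots,49$ are $R$-Lipschitz, and suppose $\theta\in\mathcal F$. With probability tending to one, the maximum likelihood estimator over $\mathcal F$ is, after one relabeling, uniformly within $h^2$ of $\theta$.

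This starting value is a theoretical device, not a computational proposal.

### 3.3 Points Away From the Crossings

For $x\notin S$, choose $\lambda_j$ and $\mathbf d_j$ with $\mathcal I\mathbf d_j=\lambda_j\mathcal I_{\rm com}\mathbf d_j$ and $\mathbf d_i^T\mathcal I_{\rm com}\mathbf d_j=1\{i=j\}$. With $K^{*i}$ the $i$-fold convolution, define
$$\nu(\lambda)=\int\Big\{\lambda\sum_{i\ge1}(1-\lambda)^{i-1}K^{*i}(t)\Big\}^2dt.$$

**Theorem 3.** Assume (A)–(E) with $h\asymp n^{-1/5}$. For $x\in(0,1)\setminus S$,
$$\sqrt{nh}\left\{\hat\theta(x)-\theta(x)-h^2\,\mathcal I^{-1}\mathcal I_{\rm com}\frac{\partial\theta}{\partial\mu}\beta[\mu]\right\}\xrightarrow{D}N\Big(0,\ \frac1{f(x)}\sum_j\frac{\nu(\lambda_j)}{\lambda_j}\mathbf d_j\mathbf d_j^T\Big).$$

The local-likelihood covariance in HLW has $\nu(1)=\int K^2$ in place of each $\nu(\lambda_j)$. Since $\|K^{*i}\|_2<\|K\|_2$ for $i\ge2$, we have $\nu(\lambda)<\nu(1)$ for $\lambda<1$. Exactly two eigenvalues equal one, because the linear functions of $\mathbf t$ determined by $Y$ are spanned by $Y$ and $Y^2$. The two limit laws therefore differ.

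## 4. DISCUSSION

Under conditions (A)–(E), the modified EM algorithm has a stable, consistent fixed point at every pairwise transversal crossing. Its accuracy there is governed by the effective bandwidth $h^{1/(k+1)}$, so it smooths much more heavily than $h$ suggests. These rates describe the algorithm and are not minimax rates; Proposition 2 shows that very smooth curves can be estimated more accurately.

We have not proved convergence from a neighborhood of fixed radius, or from the polynomial mixture starting value of HLW. Smaller bandwidths, interpolation from a coarse grid, tangencies, and meetings of three or more components also remain open.

## APPENDIX: TECHNICAL CONDITIONS AND PROOFS

### Regularity Conditions

A. The sample is iid from (2.1), and $f$ is positive and twice continuously differentiable on $[0,1]$.

B. The functions $\pi_c>0$, $m_c$, and $\sigma_c^2>0$ are infinitely differentiable on $[0,1]$.

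C. The set $S$ is nonempty and lies in $(0,1)$. At each of its points exactly one pair of components meets, and it meets transversally.

D. The kernel $K$ is a symmetric Lipschitz density on $\mathbb R$, supported on $[-1,1]$ and nonincreasing on $[0,1]$, with $K'$ of bounded variation. The Epanechnikov kernel qualifies.

E. For some $\eta_0>0$, $\eta_0n^{-1/5}\le h\le n^{-\eta_0}$.

Throughout, $n$ is large, and $M$ and $\eta$ are positive constants that may change. We write $u\lesssim v$ for $u\le M(\log n)^Mv$, whereas $O(\cdot)$ hides no logarithms. A superscript $\circ$ marks true values.

The set $S$ is finite. We write out the proof for one crossing, translated to $x=0$. For several crossings, make the constructions in disjoint neighborhoods, take maxima of the seminorms, and use the largest order in $\gamma_*$. Put
$$\epsilon=10^{-4},\quad\delta=h^{10\epsilon},\quad r=h^{1/2}\log^2n,\quad e_n=h^2\sqrt{\log n},\quad \bar e=h^2\delta^{-15},$$
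$$\ell=h^{1/(k+1)},\qquad\gamma_*=\ell^{2k}\in[h^{12/7},h^{3/2}].$$
Note that $\bar e\le h^{1/4}\gamma_*$. Fix a smooth $\chi_0:\mathbb R\to[0,1]$ equal to one on $[-1,1]$ and zero outside $[-2,2]$.

### Preliminaries

Let $q$ denote a mixture density, and let $\Phi(x,\mu)$ be the Kullback–Leibler divergence of $q(\cdot|\mu)$ from the true conditional density. The score for the natural parameter is $\bar{\mathbf t}-\mu$. Hence the population EM map is
$$F_x(\mu)=E\{\bar{\mathbf t}(Y,\mu)\mid X=x\}=\mu-V(\mu)\nabla_\mu\Phi(x,\mu),\qquad V=\operatorname{cov}_\mu\mathbf t.\tag{A.1}$$
Its derivative at the truth is $J(x)=I-\mathcal I_{\rm com}^{-1}\mathcal I$, as in Dempster, Laird, and Rubin (1977). We use two elementary facts.

(F1) Every parameter derivative of $\log q$ and $\bar{\mathbf t}$ is bounded by a polynomial in $|y|$, locally uniformly. Thus $\Phi$ is smooth. The divergence between $q$ and $\tilde q$ is at most $\int(q+\tilde q)\log^2(q/\tilde q)$. By Taylor's theorem, if two smooth families of mixtures agree to a given order for each $y$, their divergence vanishes to twice that order.

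(F2) Distinct normal densities are linearly independent over the polynomials, as their growth at $+\infty$ shows. In particular, $\mathcal I(x)$ is positive definite off $S$.

**Lemma 1.** Let $g(y,\mu)$ be $1$, $(1+|y|)^M$, or an entry of $\bar{\mathbf t}$ or $\partial_\mu\bar{\mathbf t}$. Let $P_n$ be the empirical measure. With probability tending to one,
$$\big|(P_n-P)[1\{X\in I\}g\{Y,\mu(X)\}\zeta(X)]\big|\le Mhe_n\Big(1+\int_I|\mu'|\Big)\Big(\sup_I|\zeta|+\int_I|\zeta'|\Big)$$
for all intervals $I$ of length at most $4h$, all Lipschitz $\zeta$, and all Lipschitz $\mu(\cdot)$ with values in a fixed compact convex parameter set.

*Proof.* First take constant $\mu$ and $\zeta=1$, and also allow $\partial_\mu g$ in place of $g$. Truncate at $|Y|\le\log n$. The summands have variance $O(h)$. Bernstein's inequality and a union bound give $O\{(h\log n/n)^{1/2}\}=O(he_n)$ over a grid of mesh $n^{-2}$ for $\mu$ and the endpoints of $I$. Discretization is negligible, since each endpoint cell contains $O(\log n)$ observations with probability tending to one.

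In general, for $X\in I=[x_1,x_2]$, write
$$g\{Y,\mu(X)\}\zeta(X)=g\{Y,\mu(x_1)\}\zeta(x_1)+\int_I1\{X\ge z\}\,\partial_z[g\{Y,\mu(z)\}\zeta(z)]\,dz,$$
and apply the first case under the integral. ∎

We work on this event. It gives
$$\sum_i\{L_i(x)+h|L_i'(x)|\}(1+|Y_i|)^M=O(1).\tag{A.2}$$
So changing the current values by at most $t$ in the window of $x$ changes the next iterate at $x$ by $O(t)$, and its derivative by $O(t/h)$.

Let $\mu^\dagger$ be the first iterate from the truth. Put $\xi_i=\bar{\mathbf t}\{Y_i,\mu^\circ(X_i)\}-\mu^\circ(X_i)$ and $\xi(x)=\{nf(x)\}^{-1}\sum_iK_h(X_i-x)\xi_i$. Lemma 1 and Taylor expansion yield
$$\mu^\dagger-\mu^\circ=h^2\beta[\mu^\circ]+\xi+o(h^2),\qquad\xi=O(e_n),\tag{A.3}$$
uniformly at distance at least $h$ from the endpoints, and $\mu^\dagger-\mu^\circ=O(h)$ everywhere. Also $\operatorname{Lip}(\mu^\dagger)=O(1)$. To see this, apply Lemma 1 to $K\{(\cdot-x)/h\}-K\{(\cdot-x')/h\}$, whose supremum and total variation are $O(|x-x'|/h)$.

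### Coordinates Near a Crossing

Let $p=\pi_1/(\pi_1+\pi_2)$ and
$$a=(A,B)=\{p(1-p)\}^{1/2}(m_1-m_2,\ \sigma_1^2-\sigma_2^2).$$
Let $\bar m$ and $\bar\sigma^2$ be the mean and variance of the submixture formed by components 1 and 2. Let $q_s$, with parameter $s$, be the $(C-1)$-component mixture obtained by replacing this pair with the $N(\bar m,\bar\sigma^2)$ density $\phi$. Then $(s,a,p)$ are smooth coordinates, with
$$m_c=\bar m+z_cA,\qquad\sigma_c^2=\bar\sigma^2-A^2+z_cB,\qquad z_1=-1/z_2=\{(1-p)/p\}^{1/2}.$$

Let $Z$ equal $z_1$ or $z_2$ with probabilities $p$ and $1-p$. Put $\tau=EZ^3$, so that $d\tau/dp\ne0$. The submixture has cumulant generating function
$$\bar mt+(\bar\sigma^2-A^2)t^2/2+\log E\exp\{Z(At+Bt^2/2)\}.$$
Multiplying a moment generating function by $t$ corresponds to applying $D=-d/dy$ to the density. Hence
$$q=q_s+(\pi_1+\pi_2)\left\{\tfrac12ABD^3+\tfrac18B^2D^4+\tfrac\tau6(AD+\tfrac12BD^2)^3\right\}\phi+O(|a|^4).\tag{A.4}$$
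The cumulants of orders three to six are
$$\begin{aligned}Q_3&=3AB+\tau A^3,\\ Q_4&=3B^2+6\tau A^2B+(\tau^2-2)A^4,\\ Q_5&=15\tau AB^2+10(\tau^2-2)A^3B+(\tau^3-8\tau)A^5,\\ Q_6&=15\tau B^3+45(\tau^2-2)A^2B^2+15(\tau^3-8\tau)A^4B+(\tau^4-22\tau^2+16)A^6.\end{aligned}$$
Write $a^\circ(x)=x\alpha(x)$. Type I means $\alpha_2(0)\ne0$.

**Step 1: orders of the information.** Call the Schur complement of a block of $\mathcal I$, given the preceding blocks, its *residual information*. We claim that the residual informations have positive definite limits after division by

- $1,x^2,x^6$ for the blocks $(s,a,p)$ in Type I;
- $1,x^2,x^6,x^{2k}$ for the blocks $(s,B,A,p)$ in Type II.

By (F1), it suffices to show that the rescaled derivatives of $q$, after triangular elimination, have linearly independent limits. The limits of $\partial_sq$ are independent by (F2), and involve $\phi$ only through $\phi,D\phi,D^2\phi$. In Type I, (A.4) shows that $x^{-1}\partial_Aq$, $x^{-1}\partial_Bq$, and $x^{-3}\partial_pq$ tend to polynomials in $D$ of exact degrees 3, 4, and 6, applied to $\phi$. This proves the first case.

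In Type II, use $\bar B=B/x^2$ and $\bar A=A/x$, so that $Q_j(A,B,\tau)=x^jQ_j(\bar A,\bar B,\tau)$. Consider the Jacobian of $(Q_3,\ldots,Q_6)$ with respect to $(\bar B,\bar A,\tau)$, without the factors $x^j$. Let $d_1,d_2,d_3$ be its leading principal minors, and let $d_3^*$ be the minor formed from $Q_3,Q_4,Q_6$. By homogeneity we may evaluate their limits at $\bar A=1$, $\bar B=\omega\Gamma^{1/2}$, where $\Gamma=\tau^2+4=1/\{p(1-p)\}$. Direct calculation gives
$$d_1=3,\qquad d_2=-6\Gamma(1+3\omega^2),\qquad d_3=2\Gamma^2(1+18\omega^2-135\omega^4),$$
$$d_3^*=3\tau d_3+18\Gamma^{5/2}\omega(1+10\omega^2-15\omega^4).$$
Thus $d_3=0$ exactly when $k=6$, and then $d_3^*\ne0$.

A derivative of the submixture density has the Taylor expansion $\sum_{j\ge3}x^j(\partial Q_j)D^j/j!$ applied to that density. Column elimination therefore produces leading terms that are nonzero multiples of $x^3D^3\phi$, $x^4D^4\phi$, and, if $k=5$, $x^5D^5\phi$. If $k=6$, then $d_3=O(x)$ along the true curve. The last leading term is then $x^6$ times a polynomial in $D$ of exact degree 6, applied to $\phi$. Undoing the scaling proves the claim.

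**Step 2: successive minimization.** All minima below are local. Step 1 and the implicit function theorem make the minimizers smooth, because the relevant Hessians at the truth are rescaled residual informations.

Let $s=\psi_0(x,a,p)$ minimize $\Phi$, with minimum $\Phi_1(x,a,p)\ge0$. Comparing with $s=s^\circ(x)$ and using (A.4), (F1), and strong convexity in $s$, we get
$$\Phi_1+|\psi_0-s^\circ(x)|^2=O\{(|x|+|a|)^4\}.\tag{A.5}$$
So $x^{-4}\Phi_1(x,x\bar a,p)$ is smooth in $(x,\bar a,p)$.

In Type I, let $\bar a=\psi(x,p)$ minimize this function near $\alpha(0)$. The corresponding value of $\Phi_1$ is $O(x^6)$, by comparison with $(s^\circ,a^\circ,p)$ in (A.4).

In Type II, the comparison used for (A.5) also gives
$$\Phi_1=O\{(|x|+|A|+|B|^{1/2})^6\}.\tag{A.6}$$
Minimize first over the second entry of $\bar a$. By (A.6), the minimizer vanishes at $x=0$, so it corresponds to $B=x^2\psi_2(x,\bar A,p)$ with $\psi_2$ smooth. The resulting value of $\Phi_1$ is $O(x^8)$: take $s=s^\circ$ and choose $\bar B$ to match the true $Q_3$, so that the densities differ by $O(x^4)$. Divide by $x^8$ and minimize over $\bar A$, obtaining $\bar A=\psi_1(x,p)$. The final value of $\Phi_1$ is $O(x^{10})$, because $d_2\ne0$ allows both $Q_3$ and $Q_4$ to be matched.

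**Step 3: the chart.** Put $w_0=s-\psi_0(x,a,p)$ and $w_p=p-p^\circ(x)$. In Type I, put $w_1=a-x\psi(x,p)$. In Type II, put
$$w_A=A-x\psi_1(x,p),\qquad w_B=B-x^2\psi_2\Big(x,\ \psi_1(x,p)+\{1-\chi_0(x/r)\}\frac{w_A}x,\ p\Big),$$
on the region $|w_A|\le\eta(|x|+r)$. Denote this chart by $w=\Psi(x,\mu)$, and its $\mu$-derivative by $\Psi'$. The truth is $w=0$.

For the function subtracted from $B$, any derivative of total order $i$ in $(x,w_A)$, and of any order in $p$, is
$$O\{(|x|+r)^{2-i}\}.\tag{A.7}$$
All other coordinates are smooth and independent of $n$. So $\Psi$ and its inverse have uniformly bounded first and second derivatives. Outside a fixed neighborhood of the crossing, interpolate $\Psi$ to its linearization at $\mu^\circ(x)$, and continue it by a smooth path of invertible matrices. A sign change makes orientations agree between different crossings.

At $x=0$, $w=0$, the differential of the chart is $(ds,da,dp)$. The complete-data scores for $A$, $B$, and $p$ vanish off the pair. On the pair they are $Z\partial_m\log\phi$, $Z\partial_{\sigma^2}\log\phi$, and a multiple of $Z$, with $Z$ independent of $Y$. They are therefore orthogonal to each other and to the scores for $s$.

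By constant linear changes within blocks, we may thus assume that $\mathcal I_{\rm com}(0)=I$ and that the limits in Step 1 are diagonal, with entries $\eta_j>0$. Give coordinate $j$ the order $k_j$, equal to $0$ for $w_0$, $1$ for $w_1$ and $w_B$, $3$ for $w_A$, and $k$ for $w_p$. Since $\mathcal I\le\mathcal I_{\rm com}$, we have $\eta_j\le1$ when $k_j=0$.

For $|x|\ge2r$, the information in this chart is block diagonal, and $\mathcal I_{\rm com}(x)=I+O(|x|)$. As $r\to0$ and $\lambda_{\min}$ does not depend on the chart, (2.3) follows with $\lambda_0=\eta_p$.

### Linearization

Put
$$\gamma_j(x)=x^{2k_j}+h^{2k_j/(k_j+1)},\qquad \chi(x)=\chi_0(x/\delta),\qquad\mathcal N=[-3\delta,3\delta].$$
To absorb the boundary bias, let $W(x)=h^{-\chi_0(d(x)/\delta)}$, where $d(x)$ is the distance to the nearer endpoint. Let $\operatorname{osc}u$ be the supremum of $|u(x)-u(z)|$ over $x,z\in\mathcal N$ with $|x-z|\le h$. Define
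$$N_1(u)=\max_{j\ne B}\sup\gamma_j|\chi u_j|,\qquad N_2(u)=\sup\gamma_B|\chi u_B|,$$
$$N_3(u)=\sup_{\mathcal N}\sum_j\gamma_j|u_j|+\sup_{|x|\ge\delta}\frac{|u|}W+\gamma_*^{1/2}\operatorname{osc}u+\gamma_*h\operatorname{Lip}(u).$$
In Type I, all statements about coordinates $A$ and $B$ are omitted, and $N_2=0$. We work in the convex set
$$\mathcal T=\{w:\ N_1(w)\le h^2\log n,\ \ N_2(w)\le h^{2-\epsilon},\ \ N_3(w)\le\bar e\}.$$
From now on, $F_x$, $J$, and $\Phi$ are expressed in the chart.

**Lemma 2.** For $w\in\mathcal T$ and $x\in\mathcal N$, we have $F_x(w)-w=O(h)$ and
$$F_x'(w)=I-\operatorname{diag}(\Lambda_j)+E.$$
Here $\Lambda_j=\eta_jx^{2k_j}$ for $j\ne B$, and $\eta x^21\{|x|\ge2r\}\le\Lambda_B\lesssim\gamma_B$. Moreover,
$$|E_{ij}|\lesssim h^{8\epsilon}\gamma_j\quad\text{for }(i,j)\ne(B,A),\qquad |E_{BA}|\lesssim h^{-2\epsilon}\gamma_A.$$
If $w_B\equiv0$, then $|E_{BA}|\lesssim\gamma_A$.

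*Proof.* On $\mathcal N$ we have $\gamma_j|w_j|\le\bar e$, so $|w|=O(h^{1/4})$. We first claim that the $(i,j)$ entry of $\nabla^2\Phi-\operatorname{diag}(\Lambda_j)$ is $\lesssim\delta\gamma_j$, with one exception. The $(B,A)$ entry is $\lesssim h^{3/2-2\epsilon}$ in general, and $\lesssim h^{3/2}$ when $w_B=0$. Entries of size $O(\bar e)$ meet these requirements.

By Taylor's formula, $\Phi-\Phi_1=\frac12w_0^TH_0w_0$, where $H_0$ has bounded derivatives up to order two. The Hessian of this term is $H_0(0,0)+O(\delta)$ in the $w_0$ block and $O(|w_0|)=O(\bar e)$ elsewhere. It remains to treat $\Phi_1$.

*Type I.* Step 2 gives
$$\Phi_1=\tfrac12w_1^TH_1(x,w_1,w_p)w_1+\tfrac12x^6H_p(x,w_p)w_p^2,$$
with smooth coefficients. By (A.5), $H_1$ vanishes to second order on $\{x=0,w_1=0\}$. The $w_1$ block of the Hessian is
$$H_1(x,0,0)+O\{|w_1|(|x|+|w_1|)+x^2|w_p|\}.$$
Since $|w_1|=O(\bar e/h)$, the error is $O\{h^{1/4}(x^2+h)\}$. The other entries from the first term are $O\{(x^2+|w_1|^2)|w_1|\}=O(\bar e)$. The last term contributes $x^6\{\eta_p+O(\delta)\}$.

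*Type II, $|x|\ge2r$.* Here $w_A/x$ and $w_B/x$ are $o(1)$, and Step 2 gives
$$\Phi_1=\tfrac12x^2H_B\Big(x,\frac{w_B}x,\frac{w_A}x,w_p\Big)w_B^2+\tfrac12x^6H_A\Big(x,\frac{w_A}x,w_p\Big)w_A^2+\tfrac12x^{10}H_p(x,w_p)w_p^2,$$
with smooth coefficients.

The $(B,B)$ entry from the first term is of exact order $x^2$, and we take it as $\Lambda_B$. Its $(B,A)$ entry is $O(|xw_B|)\lesssim h^{3/2-\epsilon}$. Its other entries are $O(w_B^2+x^2|w_B|)=O(\bar e)$.

The second term has $(A,A)$ entry $x^6\{\eta_A+O(\delta)\}+O(|x^5w_A|)$, where $|x^5w_A|\le\bar e\gamma_A^{-1/6}\le\delta\gamma_A$. Its other entries are $O(x^6|w_A|)=O(\bar e)$.

If $k=5$, the third term contributes $x^{10}\{\eta_p+O(\delta)\}$. If $k=6$, then $H_p(x,0)=x^2\{\eta_p+O(x)\}$. Being nonnegative, $H_p$ vanishes to second order at the origin. The contribution is then
$$x^{10}H_p(x,0)+O\{x^{10}|w_p|(|x|+|w_p|)\},$$
and the error is $O(\delta\gamma_p)$ because $|w_p|\le\delta\ell$.

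*Type II, $|x|<2r$.* Put $\rho=r+|w_B|^{1/2}$, so that $\rho^2\lesssim h^{1-\epsilon}$. By (A.6), the Taylor terms of $\Phi_1$ have weighted degree at least six when $x,A,B$ have weights $1,1,2$. With (A.7), this shows that the $(A,B)$ and $(B,A)$ entries are $O(\rho^3)$. All remaining entries other than $(B,B)$ are $O(\rho^4)=O(\bar e)$, as are $\Lambda_A$ and $\Lambda_p$.

The part of weighted degree six is nonnegative, being a scaling limit of $\Phi_1$. By (A.5), it has no $B^3$ term. Its coefficient of $B^2$ is therefore a nonnegative quadratic form in $(x,A)$. So the $(B,B)$ entry is $\Lambda_B+O(\rho^3)$ with $0\le\Lambda_B\le Mr^2$. Since $\rho=r$ when $w_B=0$, the claim follows.

Integrating the Hessian from $0$ to $w$ gives $|\nabla\Phi|\lesssim h^{-2\epsilon}\bar e$, which is $o(\delta\gamma_*)$. By (A.1), $F_x(w)=w-\tilde V\nabla_w\Phi$, where
$$\tilde V=\Big\{\int_0^1\Psi'(x,\mu-tV\nabla_\mu\Phi)\,dt\Big\}V\,\Psi'(x,\mu)^T.$$
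This matrix has bounded derivatives and equals $I+O(\delta)$. Differentiation proves the lemma. ∎

Let $T$ be the sample map (2.2) in the chart. Let $\mathcal K$ be the population smoother, whose weights at $x$ are proportional to $K_h(z-x)f(z)$.

**Lemma 3.** The map $T$ is defined on $\mathcal T$. For $w\in\mathcal T$ and Lipschitz $u$:

(i) for $|x|\le2\delta$, $T'(w)u=K_h*\{F'(w)u\}+O\{h^{1/10}N_3(u)\}$, with an additional error $O\{N_1(u)\}$ in coordinate $B$;

(ii) for $|x|\ge\delta$, $T'(w)u=\mathcal K(Ju)+O\{h^{1/10}WN_3(u)\}$;

(iii) $h\operatorname{Lip}\{T'(w)u\}=O(\sup|u|)$, $|T(0)|=O(e_nW)$, and $\operatorname{Lip}\{T(0)\}=O(1)$.

*Proof.* Let $\tilde\mu(z)$ be the mean parameter corresponding to $F_z\{w(z)\}$, and let $\mu^+$ be the sample update. Put $v=F'(w)u$ and $\tilde v(z)=\Psi'\{z,\tilde\mu(z)\}^{-1}v(z)$. Since $h\operatorname{Lip}(w)\le1$, Lemma 1 gives
$$\mu^+=\mathcal K\tilde\mu+O(e_n),\qquad T'(w)u=\Psi'(x,\mu^+)\,\mathcal K\tilde v+O\{e_n\gamma_*^{-1}N_3(u)\}.\tag{A.8}$$

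For (i), Lemma 2 and $\operatorname{osc}w\le h$ show that $\tilde\mu(z)$ and $\mu^+(x)$ are within $O(h)$ of the current value at $x$, whenever $|z-x|\le h$. In particular, they lie in the domain of the chart. The difference $\Psi'(x,\mu^+)\mathcal K\tilde v-\mathcal Kv$ is the $\mathcal K$-average of
$$[\Psi'\{x,\mu^+(x)\}-\Psi'\{z,\tilde\mu(z)\}]\,\tilde v(z).$$
Replacing $\tilde v(z)$ by $\tilde v(x)$ costs $O(h\operatorname{osc}v+h^2\sup|v|)$.

Now expand the bracket about $\{x,\mu^+(x)\}$. Its linear terms average to $O(e_n)$, by (A.8) and the symmetry of $K$. By (A.7), the remainder contributes $O(h^2\sup|v|)$, plus $O\{h^2|v_A(x)|/(|x|+r)\}$ in coordinate $B$. Also $\mathcal Kv-K_h*v=O(h\operatorname{osc}v)$.

On $\mathcal N$, Lemma 2 gives $|v-u|\lesssim h^{-2\epsilon}N_3(u)$. The errors common to all coordinates are therefore
$$\lesssim(h\gamma_*^{-1/2}+h^2\gamma_*^{-1})N_3(u)\lesssim h^{1/7}N_3(u).$$
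For $|x|\le\delta$, we have $h^2|u_A|/r\le N_1(u)$. For $|x|>\delta$, the extra term is $O\{h^2\delta^{-1}\gamma_*^{-1}N_3(u)\}$. This proves (i).

For $|z|\ge\delta/2$, we have $|u(z)|\le M\delta^{-12}W(z)N_3(u)$ and $|w(z)|=O(h\delta^{-27})$. Replacing the coefficients in (A.8) by their values at the truth costs $O\{h\delta^{-39}WN_3(u)\}$, which proves (ii). Part (iii) follows from (A.2), (A.3), and the bounds stated after (A.3). ∎

### Stability

**Lemma 4.** Let $1\le i\le6$ and $L\ge h^{1/(i+1)}$. Suppose $\eta x^{2i}1\{|x|\ge L\}\le\Lambda(x)\le1$ on $\mathcal N$. For a large constant $R$ and some $\eta'>0$, the function $\mathsf b(x)=(R^2L^2+x^2)^{-i}$ satisfies
$$K_h*\{(1-\Lambda)\mathsf b\}\le\mathsf b-\eta'h^2L^{-2i-2}\qquad\text{for }|x|\le2\delta.$$

*Proof.* On $|x|\le RL/4$, $\mathsf b''$ is at most a negative constant times $(RL)^{-2i-2}$. This proves the claim for $|x|\le RL/5$. Elsewhere, $K_h*(\Lambda\mathsf b)$ is bounded below by a positive constant independent of large $R$, whereas
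$$|K_h*\mathsf b-\mathsf b|\le Mh^2(RL)^{-2i-2}\le MR^{-2i-2}.\qquad∎$$

The next lemma covers two cases. In both, $w^0,\ldots,w^m\in\mathcal T$ and $w^{l+1}=T(w^l)$.

- Case (a): $u^l=w^l$, $\varrho=1$, $g=e_n$, and $\Theta=1$.
- Case (b): $u^l=w^l-\tilde w^l$ for a second such orbit, $\varrho=1-\eta\gamma_*$ with $\eta$ small, $g=0$, and $\Theta=h^{-2\epsilon}$.

**Lemma 5.** Let $U_i=\max_{l\le m}\varrho^{-l}N_i(u^l)$, and let $U_i^+$ be the maximum over $l\le m+1$. Uniformly in $m$,
$$\begin{aligned}U_1^+&\le M\{N_1(u^0)+g+h^{7\epsilon}(U_1+U_2)+h^{1/10}U_3\},\\ U_2^+&\lesssim N_2(u^0)+g+\Theta U_1+h^{7\epsilon}U_2+h^{1/10}U_3,\\ U_3^+&\lesssim\delta^{-13}\{N_3(u^0)+g+U_1^++U_2^++h^{1/10}U_3\}.\end{aligned}$$

*Proof.* In case (b), integrate Lemma 3 along the segment from $\tilde w^l$ to $w^l$. In case (a), integrate from $0$ to $w^l$ along two segments, moving coordinate $B$ last, and add $T(0)$. These paths lie in $\mathcal T$. In case (a), $E_{BA}$ acts only while $w_B\equiv0$, so its sharper bound applies.

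*Near the crossing.* Put $v^l=\chi u^l$. Commuting $\chi$ with convolution costs $O\{h\delta^{-13}N_3(u^l)\}$. Lemmas 2 and 3 thus give
$$v_j^{l+1}=K_h*\{(1-\Lambda_j^l)v_j^l\}+g_j^l,\tag{A.9}$$
where $\Lambda_j^l$ satisfies the bounds of Lemma 2 and
$$\varrho^{-l}\sup|g_j^l|\le M\{g+h^{7\epsilon}(U_1+U_2)+h^{1/10}U_3\}.$$
For $j=B$ there is an additional term $\lesssim\Theta U_1$.

For $j\ne B$ with $k_j\ge1$, apply Lemma 4 with $i=k_j$ and $L=h^{1/(k_j+1)}$. If $k_j=0$, take $\mathsf b=1$. In both cases $\mathsf b\asymp1/\gamma_j$, and the decrement is a constant $\eta'$. Choose $\eta$ so that $(1-\varrho)\sup\mathsf b\le\eta'/2$. Then (A.9) propagates the inequality $|v_j^l|\le H\varrho^l\mathsf b$ whenever $H\eta'/2\ge\max_l\varrho^{-l}\sup|g_j^l|$. This proves the first bound. For $j=B$, take $i=1$ and $L=2r$. Only powers of $\log n$ are lost, which proves the second.

*Away from the crossing.* Put $y^l=(1-\chi)u^l/W$. For $|x|\ge\delta$, Lemma 3(ii) gives
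$$y^{l+1}=\mathcal K(Jy^l)+O\{(g+h^{1/10}U_3)\varrho^l\},$$
since $\chi$ and $\log W$ vary by $\lesssim h/\delta$ over a window. The matrix $J(z)$ is self-adjoint for $\mathcal I_{\rm com}(z)$. By (2.3) and (F2), its norm in that inner product is at most $1-\eta\delta^{12}$ for $|z|\ge\delta$. These inner products vary by a factor $1+O(h)$ over a window. Hence
$$\sup|y^l|\le M\delta^{-12}\{N_3(u^0)+g+h^{1/10}U_3\}\varrho^l.$$
As $u^l=v^l+Wy^l$, this controls the first two terms of $N_3$. Lemma 3(iii) controls the last.

*Oscillation.* The density $K^{*i}$ is symmetric and unimodal, with maximum $O(i^{-1/2})$. Its total variation is therefore $O(i^{-1/2})$, and
$$\operatorname{osc}(K_h^{*i}*v)\le M(1+i)^{-1/2}\sup|v|.$$
Rewrite (A.9) as $v^{l+1}=K_h*v^l+\tilde g^l$, where
$$\sup|\tilde g^l|\lesssim\delta^{-1}(g+U_1+U_2+h^{1/10}U_3)\varrho^l.$$
Iterate backward for $\lceil1/\gamma_*\rceil$ steps, or to time zero if that comes first. Over this range, $\varrho^l$ changes by a bounded factor. Since $\sup|v^l|\le M\gamma_*^{-1}(U_1+U_2)\varrho^l$ for $l\le m$, summation gives
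$$\gamma_*^{1/2}\operatorname{osc}v^l\lesssim\delta^{-1}\{N_3(u^0)+g+U_1+U_2+h^{1/10}U_3\}\varrho^l$$
for $l\le m+1$. Finally, $\operatorname{osc}u^l\le\operatorname{osc}v^l+2\sup|y^l|$. ∎

### Proofs of the Main Results

*Proof of Theorem 1.* Start within $h^2$ of the truth, and call the first iterate $w^0$. By (A.2) and Lemma 3(iii), $N_i(w^0)=O(e_n)$ for $i=1,2,3$. If $w^0,\ldots,w^m\in\mathcal T$, case (a) of Lemma 5 gives
$$U_1^+=O(e_n),\qquad U_2^+\lesssim h^2,\qquad U_3^+\lesssim h^2\delta^{-13}.$$
By induction, the whole orbit lies in $\frac12\mathcal T$.

Put $\|u\|=\max\{N_1(u),h^{3\epsilon}N_2(u),\delta^{15}N_3(u)\}$. For two orbits in $\mathcal T$, case (b) shows that $U=\max_{l\le m+1}\varrho^{-l}\|u^l\|$ satisfies $U\lesssim\delta^{-13}\|u^0\|+h^\epsilon U$. Therefore
$$\|u^l\|\le\delta^{-14}\varrho^l\|u^0\|.\tag{A.10}$$
Applied to an orbit and its shift, this gives convergence to a fixed point $\hat w\in\frac12\mathcal T$. It also shows that $\hat w$ is the only fixed point in $\mathcal T$.

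A start within $h^3$ of $\hat\theta$ has $\|w^0-\hat w\|=O(h^3)$ by (A.2). By (A.10) and induction, that orbit also remains in $\mathcal T$. Since $\sup|u|\le M\gamma_*^{-1}\delta^{-15}\|u\|$ and $\gamma_*^{-1}\delta^{-29}h^2\log n\to0$, part (a) follows.

For $|x|\ge\delta$, we have $|\hat w|\le\bar eW\le h\delta^{-15}$, which suffices for (b). For $|x|\le\delta$, the chart and (A.5) show that the errors in $s$, $a$, and every $(m_c,\sigma_c^2)$ are
$$O\Big(\sum_{j\ne p}|\hat w_j|+|x\hat w_p|\Big)=O(\ell^3\log n).\tag{A.11}$$
Here we used $|x|/\gamma_p\le\ell^{1-2k}$ and, in Type II, $h^{1/2}\le\ell^3$. The remaining bound, $\hat w_p=O(\ell^2)$, is established in the next proof. ∎

*Proof of Theorem 2.* Zero is a subsolution of (3.1). By the calculation in Lemma 4, a multiple of $(R^2+t^2)^{-k}$ is a supersolution. Hence $G$ exists, and the maximum principle gives uniqueness and positivity. Comparison for large $|t|$ with $(1\pm\eta)/(\lambda_0t^{2k})\pm Me^{-|t|}$, for arbitrary $\eta>0$, gives $\lambda_0t^{2k}G(t)\to1$. So $t^{2k}G$ and $G''$ are bounded and uniformly continuous.

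Undo the constant rescaling of $w_p$, and define $\mathcal Lv=v-K_h*\{(1-\lambda_0x^{2k})v\}$. Apply the derivation of (A.9) to the constant orbit $\hat w$, keeping $T(0)$ explicit. With (A.3), this gives, uniformly,
$$\mathcal L(\chi\hat w_p)=\chi(h^2b_0+\bar\xi)+o(h^2).\tag{A.12}$$
Here $b_0=b/\{\pi_1(0)+\pi_2(0)\}$ and
$$\bar\xi(x)=\{nf(0)\}^{-1}\sum_iK_h(X_i-x)\,\nabla_\mu p\{\mu^\circ(0)\}^T\xi_i.$$

Let $N=\lceil\log^4n\rceil$ and $\zeta=\sum_{i=0}^{N-1}K_h^{*i}*\bar\xi$. On $\mathcal N$, we have $|\zeta|\lesssim h^2$ and
$$\zeta-K_h*\zeta=\bar\xi-K_h^{*N}*\bar\xi.$$
Since $\|K^{*N}\|_2^2=O(N^{-1/2})$, Bernstein's inequality on a grid, as in Lemma 1, gives
$$\sup_{\mathcal N}|K_h^{*N}*\bar\xi|=O(N^{-1/4}e_n)=o(h^2)$$
with probability tending to one. Also $x^{2k}\zeta=o(h^2)$ on $\mathcal N$. Thus $\mathcal L\zeta=\bar\xi+o(h^2)$ for $|x|\le2\delta$.

Because $\ell^{2k+2}=h^2$ and $h/\ell\to0$, Taylor expansion and (3.1) give $\mathcal L\{\ell^2G(\cdot/\ell)\}=h^2+o(h^2)$ uniformly. For both functions, commuting $\chi$ with $\mathcal L$ costs $\lesssim h^3\delta^{-13}$. By (A.12),
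$$v=\chi\{\hat w_p-b_0\ell^2G(\cdot/\ell)-\zeta\}\quad\text{satisfies}\quad\sup|\mathcal Lv|=o(h^2).$$

Take $\mathsf b$ from Lemma 4 with $i=k$ and $L=\ell$, and put $H=\max|v|/\mathsf b$. At a maximizing point,
$$H\mathsf b\le H(\mathsf b-\eta')+o(h^2).$$
Hence $H=o(h^2)$ and $\sup|v|=o(h^2\ell^{-2k})=o(\ell^2)$. Together with (A.11) and $\zeta=o(\ell^2)$, this proves the expansion for $|x|\le\delta$. For $|x|>\delta$, both sides are $o(\ell^2)$. ∎

*Proof of Theorem 3.* Work in mean parameters on a neighborhood of $x$, where $W=1$. There $u=\hat\mu-\mu^\circ$ is $O(\bar e)$, and $\operatorname{Lip}(u)=O(1)$ by (A.2). Lemma 1 and Taylor expansion of (2.2) give
$$u(z)=\mu^\dagger(z)-\mu^\circ(z)+J(x)(K_h*u)(z)+O(h^{5/2})$$
for $|z-x|\le h\log^2n$. The spectral radius of $J=J(x)$ is less than one. Iterating $\lfloor\log^2n\rfloor$ times and using (A.3), we obtain
$$u(x)=h^2(I-J)^{-1}\beta[\mu^\circ]+\frac1{nf(x)}\sum_{i=1}^n\sum_{l\ge0}J^lK_h^{*(l+1)}(X_i-x)\,\xi_i+o_P(h^2).$$
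In these coordinates,
$$J=\sum_j(1-\lambda_j)\mathbf d_j\mathbf d_j^T\mathcal I_{\rm com},\qquad \operatorname{cov}(\xi_i\mid X_i=x)=V\mathcal IV=\sum_j\lambda_j\mathbf d_j\mathbf d_j^T.$$
The matrix kernel $\sum_lJ^lK^{*(l+1)}$ is bounded and integrable. Lyapunov's theorem and the delta method give the result. ∎

*Proof of Proposition 1.* Keep $s^\circ$ and $a^\circ$, and add to $p^\circ$ a small smooth bump that changes the unordered pair $\{p^\circ(0),1-p^\circ(0)\}$. Conditions (B) and (C) are preserved. By (A.4) and (F1), the conditional divergence between the two models is $O(x^6)$. The divergence between the laws of the restricted samples is therefore $O(nh^7)\to0$, and so is their squared total variation distance. ∎

*Proof of Proposition 2.* Let $\check\theta$ be the estimator, and put
$$g(x)=q^{1/2}\{\cdot|\check\theta(x)\}-q^{1/2}\{\cdot|\theta(x)\}\in L^2(dy).$$
The model indexed by $\mathcal F$ has Hellinger bracketing entropy $O(t^{-1/50})$. For entropy $O(t^{-1/m})$ with $m>1/2$, Theorem 2 of Wong and Shen (1995) gives the maximum likelihood estimator Hellinger error $O_P(n^{-m/(2m+1)})$. Since $g$ has bounded weak derivatives up to order 50, interpolation gives
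$$H:=\sup_x\|g(x)\|=O_P\{n^{-(50/101)(100/101)}\}=O_P(n^{-0.49}).$$

The class $\mathcal F$ is compact in $C^1$. Any member with the true conditional laws is a relabeling of $\theta$, by the argument for Theorem 1 of HLW. Indeed, the matching permutation is locally constant off $S$, and transversality prevents a differentiable member from changing it at a crossing. So $e=\sup|\check\theta-\theta|=o_P(1)$ after relabeling.

At distance at least $d$ from $S$, (2.3) gives
$$\|g\|\ge\eta d^6|\check\theta-\theta|-M|\check\theta-\theta|^2.$$
Take $d=\max(Me^{1/6},H^{1/50})$ with $M$ large. Then $|\check\theta-\theta|=O(Hd^{-6})$ at those points. Taylor expansion and equivalence of norms on polynomials of degree 49 extend this bound across each gap, at cost $O(d^{50})$. Thus $e\le MH^{0.88}+o_P(e)$, and $e=O_P(n^{-0.43})=o_P(h^2)$. ∎
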